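# Backpropagation Through Safety Layers: Sharp Tail Bounds from the Topology of the Safe Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The piecewise diffeomorphism safety layers of Geiger and Straehle (2022) have a closed-form density on non-convex safe sets, but their jumps bias backpropagated gradients. We ask which safe sets admit such a layer with an unbiased gradient, and how light that gradient's tail can be. For polyhedral safe sets without pinch points, and layers that leave safe actions unchanged, we determine the optimal tail exponent. It depends on how much randomness the layer uses. For deterministic layers it is given by the first nontrivial homotopy group of the safe set. With a finite random seed of the best size, it is given by the first nontrivial rational homology group. In particular, one hole in a planar safe set forces bias or infinite variance for every finite seed. In contrast, a single uniform seed from $[0,1]$ allows a bounded unbiased gradient on every connected safe set. All the optimal layers retain the density formula.

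## 1 Introduction and Related Work

A safety layer maps a proposed action into a set of safe actions. In fail-safe adversarial generative imitation learning (FAGIL), Geiger and Straehle (2022) infer this set as a union of grid boxes, which can be disconnected or have holes. They introduce *piecewise diffeomorphisms* as layers, so that the safe action's density is a sum of change-of-variables terms. They mention discontinuity as a possible obstacle to training. We study whether this obstacle comes from the layer or from the safe set.

**Gradients through safety layers.** Gros et al. (2020) show that ignoring a projection's Jacobian biases the deterministic policy gradient. Walter et al. (2025) and Markgraf et al. (2026) analyze backpropagation through continuous layers for convex safe sets. Liang et al. (2023) construct layers for sets homeomorphic to a ball. That jumps bias pathwise gradients is well known (Lee et al., 2018). It is also known that topology can rule out continuous safe policies (Zou et al., 2024) and well-conditioned normalizing flows (Cornish et al., 2020). These results do not settle our question, because *unbiasedness does not require continuity*.

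**Ideas from geometry we build on.**

1. A closed submanifold admits a retraction with a singular set of codimension $m$ exactly when it is $(m-2)$-connected (Hardt and Lin, 1987; Detaille, 2024, Lemmas 2.2–2.3). Our deterministic moment threshold is the counterpart of this fact. We use its skeleton construction and the averaging over translations of Federer and Fleming (1960).
2. A layer with $N$ equally likely outcomes is a multiple-valued map in Almgren's sense (De Lellis and Spadaro, 2011). We study it with the theorem of Dold and Thom (1958).
3. The validity of a pathwise gradient depends only on how it transports the output law (Jankowiak and Obermeyer, 2018). A Sobolev family of laws need not be a mixture of Sobolev maps (Lavenant, 2019).
4. Random retractions that are Lipschitz in the 1-Wasserstein distance are a tool in extension theory (Lee and Naor, 2005; Ambrosio and Puglisi, 2020). They allow mass to jump, so they do not by themselves give pathwise gradients.

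**Main contributions and paper structure.** We are not aware of earlier work that determines the best possible gradient tails for a non-convex safe set.

- For every finite seed size $N$, we prove matching lower and upper tail bounds (Thm. 1). The lower bound covers all measurable layers and all custom backward passes. The upper bound is attained by piecewise diffeomorphisms with finitely many pieces.
- We express the exponent through homotopy and homology (Prop. 1). Whether finite variance is achievable is undecidable for deterministic layers, but becomes linear algebra once the layer may flip a coin (Cor. 1).
- We show that a continuous seed removes every obstruction except disconnectedness (Thm. 2). The explicit layer is in Sec. 4.
- We show that, for finite seeds, the obstruction also appears in the exact gradient of the objective as the policy noise decreases (Thm. 3).

Sec. 5 gives examples. Proofs are in Appendix A.

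## 2 Setting and Problem Formulation

**Setting and definitions.** We fix a state and drop it from the notation.

- The *action set* is $A=[-1,1]^n$. The *safe set* $K\subset A$ is a nonempty finite union of $n$-dimensional compact convex polytopes.
- $K$ is *unpinched* if its identity map is homotopic in $K$ to a map into $\operatorname{int}K$. This holds whenever $K$ is a manifold with boundary, for example for planar grid boxes with no corner shared by exactly two diagonal safe boxes. Only our lower bounds use this assumption.
- The *pre-safe action* is $X=h(z)$, where $z=\theta+\sigma Z$, $Z$ is standard Gaussian, $\sigma>0$, and $h$ is the componentwise $\tanh$.
- The *seed* $\xi$ is independent of $Z$. It is uniform on $\Xi=\{1,\dots,N\}$, or on $\Xi=[0,1]$ if $N=\infty$.
- An *$N$-layer* is a Borel map $g:A\times\Xi\to K$ with $g(x,\xi)=x$ for $x\in K$, together with a Borel *backward pass* $M:A\times\Xi\to\mathbb R^{n\times n}$. The case $N=1$ is deterministic. Fixing safe actions, as FAGIL does, excludes layers that shrink all of $A$ into one safe box.
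- The layer is *closed-form* if $g$ is semialgebraic, $M=D_xg$ almost everywhere, and $g(\cdot,\xi)$ is a finite piecewise diffeomorphism for almost every $\xi$. The last condition means that finitely many disjoint open sets cover $A$ up to a null set, and $g(\cdot,\xi)$ restricts to a diffeomorphism $g_{\xi,k}$ on each. The safe action then has the density of Geiger and Straehle (2022, Prop. 3), averaged over the seed:
$$p(y)=\mathbb E_\xi\sum_{k:\ y\in\operatorname{im}g_{\xi,k}}\big|\det Dg_{\xi,k}^{-1}(y)\big|\;p_X\big(g_{\xi,k}^{-1}(y)\big).$$

**Goal formulation.** For a critic $Q\in C^1(\mathbb R^n)$, let $J_Q(\theta)=\mathbb E\,Q(g(X,\xi))$. Backpropagation multiplies the critic's gradient by the matrix
$$W=M(X,\xi)\,Dh(z).$$
The layer is *unbiased* at noise level $\sigma$ if, for all $\theta$ and $Q$,
$$\mathbb E|W|<\infty\qquad\text{and}\qquad\mathbb E\big[W^\top\nabla Q(g(X,\xi))\big]=\nabla J_Q(\theta).\tag{1}$$
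The rows of $W$ are the gradient estimates for the coordinate critics. Every other estimate is at most $|W|\max_K|\nabla Q|$ in norm. We seek an unbiased closed-form layer for which $|W|$ has the lightest possible tail.

## 3 Analysis of Unbiased Backpropagation Through Safety Layers

### 3.1 A Topological Index of the Safe Set

For finite $N$, the output law at an input $x$ is an unordered $N$-tuple of safe actions. These tuples form the *symmetric product* $SP^NK$, the quotient of $K^N$ by permutations. On safe inputs, the law is given by the diagonal map
$$\Delta_N:K\to SP^NK,\qquad x\mapsto\{x,\dots,x\}.$$
Triangulate $K$ and write $K^{(j)}$ for its $j$-skeleton.

**Definition 1 (Tail index).** The index $m_N(K)$ is the least $m\ge1$ such that the restriction of $\Delta_N$ to $K^{(m-1)}$ is not homotopic to a constant.

Throughout, $\min\emptyset=\infty$. By cellular approximation, the index does not depend on the triangulation. Clearly $m_N\ge m_1$.

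**Proposition 1 (Computing the index).**

(a) $m_1(K)=1+\min\{j\ge0:\pi_j(K)\text{ is nontrivial}\}$.

(b) $\max_{N<\infty}m_N(K)=1+\min\{j\ge0:\tilde H_j(K;\mathbb Q)\neq0\}$, and the maximum is attained.

(c) $m_N(K)=1$ iff $K$ is disconnected. For $N\ge2$, we have $m_N(K)\ge3$ iff $K$ is connected and $N\cdot H_1(K;\mathbb Z)=0$.

### 3.2 Optimal Gradient Tails for Finite and Continuous Seeds

**Theorem 1 (Optimal tail for a finite seed).** Let $N<\infty$ and $m=m_N(K)$.

**Lower bound.** Let $K$ be unpinched and $m<\infty$. For all $\theta,\sigma$ there are $c,t_0>0$ such that every $N$-layer that is unbiased at level $\sigma$ satisfies
$$\mathbb E\big[|W|\,\mathbf 1\{|W|>t\}\big]\ \ge\ c\,t^{1-m}\qquad\text{for all }t\ge t_0.\tag{2}$$
Hence no $N$-layer is unbiased if $m=1$, and every unbiased one has $\mathbb E|W|^m=\infty$ if $m\ge2$.

**Upper bound.** If $m\ge2$, there is a closed-form $N$-layer that is unbiased at every $\sigma$ and satisfies
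$$\Pr(|W|>t)\le C_{\theta,\sigma}\,t^{-m}.$$
If $m=\infty$, its $W$ is bounded.

Integrating the upper bound shows that (2) has the right order. The constants in (2) do not depend on the layer.

The intuition for a planar hole is as follows. Smooth the layer at scale $\varepsilon$. It still fixes a loop around the hole, so it must tear somewhere inside that loop. The tear has area at least of order $\varepsilon^2$ and slope of order $1/\varepsilon$. This happens at every scale, so the second moment diverges.

A continuous seed behaves differently from every finite one.

**Theorem 2 (Bounded gradients for a continuous seed).** If $K$ is connected, there is a closed-form $\infty$-layer that is unbiased at every $\sigma$ and has $|W|\le C$ almost surely, with $C$ independent of $\theta,\sigma$. If $K$ is disconnected, no layer is unbiased.

**Corollary 1 (Finite variance).** For unpinched $K$, an unbiased $N$-layer with $\mathbb E|W|^2<\infty$ exists exactly in the following cases. It can then be chosen closed-form.

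| Seed | Condition on the safe set |
|---|---|
| none ($N=1$) | simply connected |
| $2\le N<\infty$ | connected, and $N\cdot H_1(K;\mathbb Z)=0$ |
| uniform on $[0,1]$ | connected |

For each fixed $n\ge5$, the first condition is undecidable for unpinched $K$ with rational vertices. The second is decided by a Smith normal form computation.

### 3.3 Other Estimators and Approximate Unbiasedness

One could avoid backpropagation and use a score-function estimator. However, every unbiased estimator has second moment at least $|\nabla J_Q|^2$, and this quantity is also affected.

**Theorem 3 (Growth of the exact gradient).** Let $K$ be unpinched, $N<\infty$ and $m_N(K)\le2$. There are a ball $R'$ and constants $c,\tau_0>0$ with the following property. For any $N$-layer, let
$$\mathcal E(\sigma^2)=\sum_Q\int_{R'}|\nabla J_Q(\theta)|^2\,d\theta,$$
where $Q$ ranges over the monomials of degree $1,\dots,N$. Then, for $\tau\le\tau_0$,
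$$\frac1{\tau^2}\int_0^{\tau^2}\mathcal E(s)\,ds\ \ge\ \begin{cases}c/\tau&\text{if }m_N(K)=1,\\ c\log(1/\tau)&\text{if }m_N(K)=2.\end{cases}$$

For the layer of Thm. 2, by contrast, $|\nabla J_Q|\le C\max_K|\nabla Q|$ for all $\theta$ and $\sigma$.

At a *fixed* noise level, tolerating a small bias does help. The seed can then be read off the low-order digits of the input.

**Corollary 2 (Derandomization).** If $K$ is connected, there is a sequence of closed-form deterministic layers with a common bound on $|W|$ whose bias tends to zero for every fixed $\theta,\sigma,Q$.

## 4 Method: A Seeded Safety Layer with Bounded Unbiased Gradient

We now construct the layer of Thm. 2 for connected $K$. As the input moves away from the safe set, the output law spreads from a point over a growing connected subgraph of $K$. Once it covers the whole graph, it no longer depends on the input, and so it extends across any hole. Write $[a]=\min\{1,\max\{0,a\}\}$.

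**(a) Reference map.** Let $K^+$ be a compact polyhedron with $K\subset K^+\subset A$. Let $f:K^+\to K$ be continuous, piecewise linear (PL), and the identity on $K$. The simplest choice is $K^+=K$.

Triangulate $A$ with $K^+$ as a subcomplex, and let $L\supset K^+$ be a subcomplex. Let $\lambda_p(x)$ be the barycentric coordinates of $x$ in the barycentric subdivision, indexed by its vertices $p$. Set
$$\ell(x)=\sum_{p\in L}\lambda_p(x),\qquad \Pi(x)=\frac1{\ell(x)}\sum_{p\in L}\lambda_p(x)\,p.\tag{3}$$
After subdivision, $L$ is a full subcomplex. So $\Pi$ is a locally Lipschitz retraction of $\{\ell>0\}$ onto $L$, and $|D\Pi|\le C/\ell$. In this section, take $L=K^+$ and $y=f(\Pi(x))$.

**(b) Growing subgraph.** Triangulate $K$, with vertex set $V$, graph distance $d$ and barycentric coordinates $\beta_p(y)$. Put
$$\alpha_p=[2(n+1)\beta_p(y)-1],\qquad \kappa=[3-3\ell(x)],\qquad s=|V|\,[2-3\ell(x)].$$
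For each ordered pair $(p,q)$ of equal or adjacent vertices, define
$$w_{pq}=\max\Big\{\min\big\{\alpha_p,\,[2(n+1)\beta_q(y)]\big\},\ \big[\max_{p'\in V}\big(s\,\alpha_{p'}-d(p',p)\big)\big]\Big\}.\tag{4}$$
The pair contributes the segment from $p$ to $p+w_{pq}(q-p)$, with mass $w_{pq}$. View it as an edge from $p$ to $q$ if $w_{pq}=1$, and as a pendant edge at $p$ if $0<w_{pq}<1$. The resulting multigraph is connected (Lemma 4). It depends only on the *pattern* of $w$, meaning which entries equal $0$ and which equal $1$.

**(c) Sampler.** For each pattern, double every edge and fix an Euler circuit starting at some $p_0\in V$. Its $i$-th step has a duration $w_i$, equal to one of the $w_{pq}$, and a velocity $e_i=\pm(q-p)$. The position after a fraction $\xi$ of the circuit is
$$\psi(w,\xi)=p_0+\sum_ie_i\min\Big\{w_i,\ \Big(2\xi\|w\|_1-\sum_{j<i}w_j\Big)_+\Big\}.\tag{5}$$
The layer outputs
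$$g(x,\xi)=(1-\kappa)\,y+\kappa\,\psi(w,\xi).\tag{6}$$
For a fixed seed, (6) can jump when the pattern changes. Its *law* does not jump, which is why ordinary backpropagation is unbiased.

**(d) Restoring the density.** Where $D_xg$ is singular, apply the perturbation of Lemma 2.

**Remark 1 (Repairing the FAGIL layer).** For a grid safe set, let $K^+$ consist of $K$ and slightly shrunken copies of the unsafe boxes, and let $f$ be FAGIL's distance-based layer on $K^+$. The layers of Thms. 1 and 2 then agree with FAGIL's outside an input set of arbitrarily small volume. The constants depend on that volume.

## 5 Worked Examples

**FAGIL's layer on an interval.** Let $K=[0,1]\subset[-1,1]$, with $g(x)=x+1$ for $x<0$, and let $Q(y)=y$. Backpropagation returns $h'(z)>0$. But
$$J_Q'(0)=\mathbb E\,h'(z)-\frac1{\sigma\sqrt{2\pi}},$$
which is negative for $\sigma<0.39$. Here the layer is at fault, since the fold $g(x)=|x|$ is closed-form and unbiased. Score-function gradients computed from FAGIL's density do not have this bias.

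**One obstacle.** Let $K$ be $A$ minus an open box whose closure lies in $\operatorname{int}A$. This occurs for a velocity-controlled robot whose next position must avoid a small static obstacle and whose fallback is to stop. Then $K\simeq S^{n-1}$, so $m_N(K)=n$ for all finite $N$. For $n=1$, every layer is biased. For $n=2$, every unbiased finite-seed layer has infinite variance. For every $n\ge2$, a continuous seed gives a bounded unbiased gradient.

**A coin that helps.** Let $K\subset\mathbb R^4$ be a regular neighborhood of a projective plane. Then $H_1(K;\mathbb Z)=\mathbb Z/2$, and the reduced rational homology vanishes. A finite seed allows an unbiased gradient of finite variance exactly when $N$ is even. Some finite $N$ allows a bounded one.

## 6 Conclusion

The best tail of an unbiased backpropagated gradient is determined by the topology of the safe set and the size of the seed. Requiring a closed-form density does not worsen the exponent.

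Our results concern one state, polyhedral safe sets and $C^1$ critics. They do not cover derivatives with respect to the state, or pathwise differentiation of a discontinuous log-density in an entropy term. The seed's distribution may not depend on the input. The constructions can move some unsafe actions far, and we have neither optimized their constants nor evaluated them in training.

**Broader Impact Statement.** Every layer here outputs actions in the given safe set, so it inherits that set's guarantees and modeling errors. A bounded gradient is not itself evidence that a system is safe.

# Appendix

## A Proofs with remarks

We use the following standard facts.

- **(F1)** Semialgebraic sets are closed under first-order definitions and have null boundaries. Semialgebraic maps are $C^1$ off a closed semialgebraic null set. Discrete fibers of a semialgebraic map have uniformly bounded finite size (Bochnak et al., 1998).
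- **(F2)** $K^N$ and $SP^NK$ have triangulations, the first one rectilinear, for which the quotient map is simplicial and injective on each simplex. The quotient map identifies $H^*(SP^NK;\mathbb Q)$ with the permutation-invariant part of $H^*(K^N;\mathbb Q)$ (Bredon, 1972, Ch. III).
- **(F3)** Let $K$ be connected, with base point $*$. Let $SP^\infty K$ be the union of the $SP^NK$ under adding copies of $*$. Then $\pi_j(SP^\infty K)\cong H_j(K;\mathbb Z)$ for $j\ge1$, and $K\subset SP^\infty K$ induces the Hurewicz map (Dold and Thom, 1958; Hatcher, 2002, §4.K).
- **(F4)** A continuous map between compact polyhedra that is PL on a subpolyhedron can be replaced by a PL map with the same values there (Zeeman, 1964).
- **(F5)** A subset of Euclidean space that is homeomorphic to a compact polyhedron is a retract of a neighborhood (Hatcher, 2002, Thm. A.7).

### A.1 Proofs for Sec. 3.1

#### A.1.1 Proof of Prop. 1

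Write $+$ for the union of unordered tuples. For a based map $\phi:S^j\to SP^NK$ with $j\ge1$, write $k\phi=\phi+\dots+\phi$. Then
$$\langle k\phi\rangle=\big\langle\phi+(k-1)N*\big\rangle^k\quad\text{in }\pi_j(SP^{kN}K),\tag{7}$$
where angle brackets denote homotopy classes. Indeed, in $\pi_j((SP^NK)^k)$, the class of $(\phi,\dots,\phi)$ is the product of the $k$ classes with $\phi$ in one slot and constants in the others. Addition sends each of them to $\phi+(k-1)N*$.

**(a)** The inclusion $K^{(j)}\subset K$ is null-homotopic iff $K$ is $j$-connected. One direction is cellular approximation. The other is cell-by-cell extension over the cone on $K^{(j)}$.

**(b)** Let $\mu$ denote the right-hand side. For $\omega\in H^j(K;\mathbb Q)$, the invariant class $\frac1N\sum_i\mathrm{pr}_i^*\omega$ descends to $SP^NK$ by (F2), and $\Delta_N^*$ sends it to $\omega$. So $\Delta_N^*$ is onto. Restriction $\tilde H^j(K;\mathbb Q)\to\tilde H^j(K^{(j)};\mathbb Q)$ is injective. Hence, if $\Delta_N$ is null-homotopic on $K^{(j)}$, then $\tilde H^j(K;\mathbb Q)=0$. This gives $m_N\le\mu$.

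For the converse we may assume $\mu\ge2$, so $K$ and all $SP^NK$ are path-connected. We claim that every $\phi:S^j\to SP^NK$ with $j\le\mu-2$ has a null-homotopic multiple $k\phi$.

This is clear for $j=0$. For $j\ge1$, make $\phi$ based by a homotopy. The group $H_j(K;\mathbb Z)$ is finitely generated and torsion, so it has finite order $o$. By (F3) and compactness of a null-homotopy, $\langle\phi\rangle^o$ becomes trivial in $SP^{N'}K$ for all large $N'$. By (7), any large multiple $k$ of $o$ proves the claim.

Let $j_0=\min\{\mu-2,n\}$. Start with $\Delta_1$ on $K^{(j_0)}$ and extend over the cone, one dimension at a time. Before each step, multiply the whole current map by a common $k$ that makes it null-homotopic on the boundaries of the finitely many new cells. These boundaries have dimension at most $j_0$. The result is a null-homotopy of some $\Delta_N$ on $K^{(j_0)}$, so $m_N\ge\mu$.

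**(c)** The first statement follows from (a), (b) and $m_N\ge m_1$. Now let $K$ be connected and $N\ge2$. A map on the connected graph $K^{(1)}$ is null-homotopic iff it is trivial on $\pi_1$, and $\pi_1(K^{(1)})\to\pi_1(K)$ is onto.

By (7), $(\Delta_N)_*\gamma=(\iota_*\gamma)^N$, where $\iota(y)=y+(N-1)*$. The image of $\iota_*$ is abelian, because two loops can be placed in different slots of $K^N$. So $\iota_*$ factors through $H_1(K;\mathbb Z)$, and the factored map is injective by (F3). Thus $(\Delta_N)_*$ is trivial iff $N\cdot H_1(K;\mathbb Z)=0$. ∎

### A.2 Proofs for Sec. 3.2

#### A.2.1 Unbiasedness and the closed-form density

**Lemma 1 (Unbiasedness is weak differentiability).** Suppose $\mathbb E|W|<\infty$ for all $\theta$. Put
$$u(z)=\mathbb E_\xi\,Q(g(h(z),\xi)),\qquad G(z)=\mathbb E_\xi\big[W^\top\nabla Q(g(h(z),\xi))\big].$$
Then (1) holds for this $Q$ and all $\theta$ iff $G$ is the weak gradient of $u$.

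*Proof.* Let $\varphi$ be the density of $\sigma Z$, and let $\zeta=\theta/\sigma^2$. Differentiating the Gaussian density shows that (1) is equivalent to
$$\int\big(u(z)(z/\sigma^2-\zeta)-G(z)\big)\,\varphi(z)\,e^{\zeta\cdot z}\,dz=0\qquad\text{for all }\zeta\in\mathbb R^n.$$
Since $u$ is bounded and $\mathbb E|W|<\infty$, the integral converges absolutely for all real $\zeta$ and is entire in $\zeta\in\mathbb C^n$. If it vanishes for real $\zeta$, it therefore vanishes for imaginary $\zeta$. There it is the Fourier transform of
$$\nabla(u\varphi)-u\nabla\varphi-G\varphi=\varphi\,(\nabla u-G).$$
Hence $\nabla u=G$. The converse is integration by parts. ∎

The action $X$ has a bounded density, and $Dh$ is bounded. So a layer with $M=D_xg\in L^1(A\times\Xi)$ is unbiased at every $\sigma$ provided that, for all $Q$,
$$\nabla_x\,\mathbb E_\xi Q(g(x,\xi))=\mathbb E_\xi\big[D_xg^\top\nabla Q(g)\big]\quad\text{weakly on }\operatorname{int}A.\tag{8}$$

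**Lemma 2 (Restoring the density).** Let $g$ be a semialgebraic $N$-layer, $N\le\infty$, with $D_xg\in L^1$ and satisfying (8). There is a closed-form $N$-layer $\tilde g$ that satisfies (8) and $|D_x\tilde g|\le|D_xg|+C$ almost everywhere. It equals $g$ at almost every point where $D_xg$ is invertible.

*Proof.* By (F1), the set where $\det D_xg=0$ is, up to a null set, a finite disjoint union of open semialgebraic sets $U\subset(\operatorname{int}A\setminus K)\times\Xi$ with the following property. On $U$, the map $g$ is $C^1$ and takes values in one $n$-dimensional convex polytope $B\subset K$.

Let $U_\xi$ denote the slice of $U$. On $U$, define
$$b(x,\xi)=\frac{\operatorname{dist}(x,\mathbb R^n\setminus U_\xi)}{2\operatorname{diam}A}\in(0,\tfrac12],\qquad\tilde g=(1-b)\,g+b\,(a+rx),$$
where $(a,r)\in\mathbb R^n\times\mathbb R$ satisfies $a+rA\subset\operatorname{int}B$. Outside the sets $U$, keep $g$. By convexity, $\tilde g$ is a layer. Its derivative on $U$ is
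$$D_x\tilde g=(1-b)D_xg+brI+(a+rx-g)\nabla_xb^\top,$$
which gives the stated bound.

*Nonsingularity.* For almost every $(x,\xi)\in U$, the determinant is a polynomial in $(a,r)$. It is not the zero polynomial, as one sees by taking $a=g-rx$ and $r$ large. By Fubini, almost every admissible $(a,r)$ makes it nonzero almost everywhere on $U$. Fix such a choice for each $U$.

*Property (8).* For almost every $\xi$, the difference $Q(\tilde g)-Q(g)$ is locally Lipschitz on $U_\xi$, has an integrable gradient, and is at most $Cb$ in absolute value. Multiply it by the cutoff $[b/\varepsilon-1]$. The extra gradient term is at most $C\mathbf 1\{0<b<2\varepsilon\}$, which tends to zero in $L^1$. So the difference, extended by zero, has its pointwise gradient as weak gradient. Summing over $U$ and averaging over $\xi$ preserves (8).

*Finitely many pieces.* For almost every $\xi$, the map $\tilde g(\cdot,\xi)$ is a local diffeomorphism on an open semialgebraic set of full measure. Its fibers there are discrete, hence of bounded size. For each $k$, the points that are lexicographically $k$-th in their fiber form a semialgebraic set on which the map is injective. The interiors of these finitely many sets are the required pieces. ∎

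#### A.2.2 Proof of Thm. 1, lower bound

Let $\Phi:\mathbb R^n\to\mathbb R^\nu$ list all monomials of degree $1,\dots,N$. The map
$$\{y_1,\dots,y_N\}\mapsto\frac1N\sum_i\Phi(y_i)$$
is injective on $SP^NK$. Indeed, by Newton's identities its value determines the image of the tuple under every linear functional, and a generic functional distinguishes two different tuples.

So its image $S$ is homeomorphic to $SP^NK$, and $\Phi|_K$ corresponds to $\Delta_N$. By (F2) and (F5), there are $\delta>0$ and a continuous retraction $\rho:\{\operatorname{dist}(\cdot,S)\le2\delta\}\to S$.

Let $\Omega=h^{-1}(\operatorname{int}K)$. Since $K$ is unpinched, PL approximation gives a PL map $\gamma:K^{(m-1)}\to\Omega$ such that $h\circ\gamma$ is homotopic in $K$ to the inclusion. Thus $\Phi\circ h\circ\gamma$ is not null-homotopic in $S$.

Write $B_\eta$ for the closed ball of radius $\eta$. Choose $\eta>0$ such that $T=\operatorname{im}\gamma+B_\eta\subset\Omega$. The cone $\Gamma=\{r\gamma(y):r\in[0,1],\,y\in K^{(m-1)}\}$ is a compact polyhedron of dimension at most $m$. Let $R$ be a ball containing $\Gamma+B_{\eta+1}$. None of these choices depends on a layer.

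**Lemma 3 (Volume of the tear).** For every $\Lambda>0$ there is $c>0$ with the following property. If $0<\varepsilon\le1$, and $v:\mathbb R^n\to\mathbb R^\nu$ is $(\Lambda/\varepsilon)$-Lipschitz with $|v-\Phi\circ h|\le\delta$ on $T$, then
$$\mathcal B=\{z\in R:\operatorname{dist}(v(z),S)\ge\delta\}$$
has volume at least $c\,\varepsilon^m$.

*Proof.* Fix $a\in B_\eta$, and suppose $\operatorname{dist}(v,S)\le2\delta$ on $\Gamma+a$. Then $r\mapsto\rho\circ v\circ(r\gamma+a)$ is a null-homotopy of $\rho\circ v\circ(\gamma+a)$. Applying $\rho$ to a straight-line homotopy deforms the latter map into $\Phi\circ h\circ(\gamma+a)$. Shrinking $a$ deforms it further into $\Phi\circ h\circ\gamma$, a contradiction.

So $\operatorname{dist}(v,S)>2\delta$ somewhere on $\Gamma+a$. Take a $(\delta\varepsilon/\Lambda)$-net $z_1,\dots,z_k$ in $\Gamma$ with $k\le C\varepsilon^{-m}$. For every $a\in B_\eta$, some $z_i+a$ lies in $\mathcal B$. Hence $k$ translates of $\mathcal B$ cover $B_\eta$. ∎

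Now take an unbiased $N$-layer and set
$$u(z)=\mathbb E_\xi\,\Phi(g(h(z),\xi)).\tag{9}$$
Then $u$ takes values in $S$ and equals $\Phi\circ h$ on $\Omega$. By Lemma 1, for every $t>0$ its weak derivative satisfies
$$|Du|\le C\,\mathbb E_\xi|W|\le C\,(t+\overline W_t),\qquad\text{where }\overline W_t(z)=\mathbb E_\xi\big[|W|\mathbf 1\{|W|>t\}\big].$$

Let $v(z)$ be the average of $u$ over $z+B_\varepsilon$. Since $S$ is bounded, $v$ is $(\Lambda/\varepsilon)$-Lipschitz. It satisfies the hypothesis of Lemma 3 for all $\varepsilon\le\varepsilon_0$. Both $\Lambda$ and $\varepsilon_0$ are independent of the layer. For $z\in\mathcal B$, the Poincaré inequality gives
$$\delta\ \le\ \operatorname*{avg}_{z+B_\varepsilon}|u-v(z)|\ \le\ C_1\varepsilon\Big(t+\operatorname*{avg}_{z+B_\varepsilon}\overline W_t\Big).$$

For large $t$, choose $\varepsilon=\delta/(2C_1t)$. Then the last average is at least $t$ on $\mathcal B$. Integrating over $\mathcal B$ yields
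$$\int_{R+B_1}\overline W_t\ \ge\ t\operatorname{vol}\mathcal B\ \ge\ c\,t^{1-m}.$$
The density of $z$ is bounded below on $R+B_1$, which proves (2).

For $m=1$, (2) contradicts $\mathbb E|W|<\infty$. For $m\ge2$,
$$\mathbb E|W|^m=(m-1)\int_0^\infty t^{m-2}\,\mathbb E\big[|W|\mathbf 1\{|W|>t\}\big]\,dt=\infty.\qquad∎$$

#### A.2.3 Proof of Thm. 1, upper bound

If $m=\infty$, run the construction with $n+2$ in place of $m$. Take $K^+$ and $f$ as in Sec. 4(a), and let $L=K^+\cup A^{(m-1)}$.

*Extension to $L$.* Attach the cone on $K^{(m-2)}$ to $K$, and call the result $Y$. By Def. 1, $\Delta_N$ extends to $Y$. The $(m-2)$-skeleton of $Y$ lies in the contractible cone, so $Y$ is $(m-2)$-connected. Hence $f:K^+\to Y$ extends over $L$, cell by cell.

Composing gives a continuous $F:L\to SP^NK$ that extends the PL map $\Delta_N\circ f$. By (F4), we may take $F$ to be PL. Subdivide $L$ so that $F$ maps each simplex affinely into a simplex of $SP^NK$. By (F2), on each relatively open simplex we can write $F=\{f_1,\dots,f_N\}$ with affine maps $f_i$ into $K$. The labeling may change from one simplex to the next.

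*Extension to $A$.* Using (3), define $g(x,i)=f_i(\Pi(x))$ where $\ell>0$, and let $g$ be a constant in $K$ elsewhere. This is a semialgebraic layer. It equals $f$ on $K^+$ and satisfies $|D_xg|\le C/\ell$ almost everywhere.

If $m>n$, then $L=A$ and $\ell\equiv1$. Otherwise, every $n$-simplex of the barycentric subdivision has at least $m$ vertices in $L$, namely the barycenters of faces of dimension $0,\dots,m-1$. On $\{\ell<\varepsilon\}$, the corresponding $m$ coordinates are all below $\varepsilon$. Therefore
$$\operatorname{vol}\{\ell<\varepsilon\}\le C\varepsilon^m.\tag{10}$$
This gives $\operatorname{vol}\{|D_xg|>t\}\le Ct^{-m}$. Since $m\ge2$, it also gives $D_xg\in L^1$.

*Unbiasedness.* The function $u_Q=\frac1N\sum_iQ(g(\cdot,i))$ is continuous on $\{\ell>0\}$, because it does not depend on the labeling. On each of finitely many semialgebraic sets, it agrees with a function that is locally Lipschitz on $\{\ell>0\}$. A line segment meets these sets in finitely many intervals and points, so $u_Q$ is locally Lipschitz there. Thus (8) holds on $\operatorname{int}A\cap\{\ell>0\}$.

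To extend it across $\{\ell=0\}$, multiply a test function by $[\ell/\varepsilon-1]$. By (10), the gradient of this cutoff has $L^1$ norm $O(\varepsilon^{m-1})\to0$. Since $u_Q$ is bounded and $D_xg\in L^1$, (8) follows.

Finally apply Lemma 2. The tail bound passes to $W$ because $p_X$ and $Dh$ are bounded. If $m=\infty$, then $\ell\equiv1$ and $W$ is bounded. ∎

#### A.2.4 Proof of Thm. 2

**Disconnected $K$.** Choose $Q$ locally constant near $K$, with different values on two components. In Lemma 1 we have $G=0$, so unbiasedness would make $u$ constant almost everywhere. But $u=Q\circ h$ on $h^{-1}(\operatorname{int}K)$, where it takes both values on open sets.

**Connected $K$.** We use the notation of Sec. 4.

**Lemma 4 (The growing subgraph).** Let $y\in K$ and $s\in[0,|V|]$.

1. We have $\|w\|_1\ge1$, and the segments of positive mass form a connected multigraph.
2. If $s=0$, these segments lie in the smallest simplex containing $y$.
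3. If $s=|V|$, all $w_{pq}$ equal $1$.

*Proof.* Some vertex $p_*$ has $\beta_{p_*}\ge1/(n+1)$. So $\alpha_{p_*}=1$ and $w_{p_*p_*}=1$.

If $\alpha_p>0$, then $2(n+1)\beta_p>1$. Hence $p$ and $p_*$ lie in a common simplex, and $w_{p_*p}=1$ by the first term of (4).

Now suppose $w_{pq}>0$. We show that edges of mass $1$ connect $p_*$ to $p$. If the first term of (4) is positive, then $\alpha_p>0$ and we are done. Otherwise $s\alpha_{p'}>d(p',p)$ for some $p'$, and so $w_{p_*p'}=1$. On a shortest path from $p'$ to $p$, every vertex $p''$ before $p$ has $s\alpha_{p'}-d(p',p'')>1$. All segments leaving $p''$ therefore have mass $1$. This proves (1) of the lemma.

If $s=0$, the second term of (4) vanishes, so $w_{pq}>0$ forces $\beta_p,\beta_q>0$. If $s=|V|$, then $s\alpha_{p_*}-d(p_*,p)\ge1$ for all $p$. ∎

*The map (6) is a layer.* Where $0<\ell\le1/3$, we have $\kappa=1$, $(1-\kappa)y=0$ and $w\equiv1$. We use these values also at $\ell=0$, where $y$ is undefined. Then $\kappa$, $(1-\kappa)y$ and $w$ are semialgebraic Lipschitz functions of $x\in A$.

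If $\kappa=1$, the output lies in $K^{(1)}$. If $\kappa<1$, then $s=0$, and the output is a convex combination of two points in one simplex of $K$. On $K^+$ we have $\kappa=0$, so $g=f$ there.

*Bounded derivative.* Each of the finitely many functions (5) is Lipschitz in $w$, uniformly in $\xi$. The inputs with a given pattern form a semialgebraic set, and the interiors of these sets cover almost all of $A$. On each interior, $g(\cdot,\xi)$ is Lipschitz uniformly in $\xi$. So $D_xg$ is essentially bounded, and (8) holds on each interior by Fubini.

*Unbiasedness.* Every circuit traverses each segment exactly twice. Hence, whatever the pattern,
$$\mathbb E_\xi Q(g(x,\xi))=\frac1{\|w\|_1}\sum_{(p,q)}\int_0^{w_{pq}}Q\big((1-\kappa)y+\kappa\,(p+r(q-p))\big)\,dr.$$
Since $\|w\|_1\ge1$, the right-hand side is Lipschitz on all of $A$. Its weak gradient is therefore its almost-everywhere gradient, which the previous paragraph identifies. So (8) holds on $\operatorname{int}A$. Lemma 2 completes the proof. ∎

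#### A.2.5 Proof of Cor. 1

For finite $N$, Thm. 1 shows that finite variance is achievable iff $m_N(K)\ge3$. The table follows from Prop. 1 and Thm. 2.

Given a finite group presentation, one can construct a finite connected simplicial 2-complex with that fundamental group. Placing its vertices at rational points of a scaled moment curve embeds it in $\operatorname{int}A$ for $n\ge5$. Triangulate $A$ rationally with this complex as a subcomplex, and let $K$ be its neighborhood in the second barycentric subdivision.

Then $K$ is a regular neighborhood, so it is an $n$-manifold with boundary that has the given fundamental group. Triviality of a finitely presented group is undecidable (Rabin, 1958). ∎

### A.3 Proofs for Sec. 3.3

#### A.3.1 Proof of Thm. 3

Let $m=m_N(K)$, and take $u$ from (9). Let $P_s$ denote Gaussian smoothing with variance $s$, so that $\mathcal E(s)=\int_{R'}|DP_su|^2$. Choose a Lipschitz cutoff $0\le\chi\le1$ that equals $1$ on $R$ and is supported in a ball $R'$. Put $F=\chi u$.

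For $\sigma\le\sigma_0$, the function $P_{\sigma^2}F$ satisfies the hypotheses of Lemma 3 with $\varepsilon=\sigma$, where $\Lambda$ and $\sigma_0$ do not depend on the layer. Since $F$ takes values in $S$ on $R$,
$$\|F-P_{\sigma^2}F\|_2^2\ge c\,\sigma^m.\tag{11}$$
For every frequency $\omega$,
$$\int_\tau^\infty\big(1-e^{-\sigma^2|\omega|^2/2}\big)^2\,\frac{d\sigma}{\sigma^3}\ \le\ C\min\{|\omega|^2,\tau^{-2}\}\ \le\ \frac{2C}{\tau^2}\int_0^{\tau^2}|\omega|^2e^{-s|\omega|^2}\,ds.$$
Integrate (11) against $\sigma^{-3}d\sigma$ and apply Plancherel's theorem. This gives
$$\frac1{\tau^2}\int_0^{\tau^2}\|DP_sF\|_2^2\,ds\ \ge\ c\int_\tau^{\sigma_0}\sigma^{m-3}\,d\sigma.\tag{12}$$

It remains to remove the cutoff. We have
$$DP_{\sigma^2}F(\theta)-\chi(\theta)\,DP_{\sigma^2}u(\theta)=\mathbb E\Big[\frac{\chi(\theta+\sigma Z)-\chi(\theta)}{\sigma}\;u(\theta+\sigma Z)\,Z^\top\Big].$$
Its $L^2$ norm is at most $n\|u\|_\infty\|\nabla\chi\|_2$. So $\|DP_sF\|_2^2\le2\mathcal E(s)+C$. The right-hand side of (12) has order $1/\tau$ for $m=1$ and $\log(1/\tau)$ for $m=2$. For small $\tau$ it absorbs the constant $C$. ∎

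#### A.3.2 Proof of Cor. 2

Let $g$ be the layer of Thm. 2. It is $C^1$ on an open set $O\subset A\times[0,1]$ of full measure. Take $M=D_xg$ on $O$ and $M=0$ elsewhere. Then $g$ and $M$ are bounded and almost everywhere continuous.

For $0\le j<k$, choose a seed $\xi_{k,j}\in(j/k,(j+1)/k)$ at which $g$ is a finite piecewise diffeomorphism and the slice of $O$ has full measure. Let $\xi_k(x)=\xi_{k,j}$ when the fractional part of $kx_1$ lies in $[j/k,(j+1)/k)$. Then $g_k(x)=g(x,\xi_k(x))$ is a closed-form deterministic layer. Almost everywhere $Dg_k=M(x,\xi_k(x))$, which is bounded uniformly in $k$.

Since $X$ has a density, the Riemann–Lebesgue lemma shows that $(X,\xi_k(X))$ converges in law to $(X,\xi)$. So the mean of the backpropagated gradient of $g_k$ converges to that of $g$.

The exact gradient for $g_k$ is $\mathbb E[Q(g_k(X))Z]/\sigma$. It also converges to that of $g$, because $Z$ is an integrable continuous function of $X\in\operatorname{int}A$ and $Q$ is bounded on $K$. The two limits coincide because $g$ is unbiased. ∎
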